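# A Self-Stabilizing Algorithm for Solving Linear Algebraic Equations Over Totally Asynchronous Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how $m$ agents, each knowing some rows of a consistent system $Ax=b$, can agree on a solution when links are one-way and messages are lost, duplicated, reordered, or delayed without bound. Alaviani and Elia solved this problem from arbitrary initial states, with no distributional or B-connectivity assumption, for doubly stochastic weights and undelayed messages. They gave no rate of convergence. We remove both restrictions and guarantee a rate, by attaching one scalar to each estimate. The agents need no identifiers, out-degrees, or knowledge of the network. The algorithm converges from every initial condition whenever the links that work infinitely often form a strongly connected graph, and it applies to common fixed points of arbitrary nonexpansive maps. For linear equations the error decays geometrically in the number of communication rounds, however long the rounds are. If rounds have length $L$, then $O(\kappa^2L^2\log(1/\varepsilon))$ steps suffice, where $\kappa$ is a condition number. We also prove that neither linear protocols with convergent states nor protocols that send only locally feasible estimates can solve this problem.

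## I. Introduction

Suppose that the rows of $Ax=b$ are divided among $m$ agents. Agent $i$ knows only $A_ix=b_i$, and all agents must reach one solution of the whole system by talking to their neighbors. Mou, Liu, and Morse [2] solved this problem over time-varying directed graphs by combining averaging with local projections. Later work treated more general connectivity [3], bounded delays [4], and common fixed points of nonlinear maps [5]. These results require connectivity within windows of bounded length (B-connectivity). Even on a fixed directed graph, the algorithm of [2] can need a number of steps exponential in $m$ (Example 1).

Random link failures typically destroy B-connectivity. Alaviani and Elia [1] showed that a random Krasnoselskii–Mann iteration converges from any initial condition as long as enough graphs recur infinitely often, whatever their distribution. Their proof uses Tseng's theorem on products of firmly nonexpansive maps [6], and for this the weight matrices must be doubly stochastic. As they note, this is restrictive. A single one-way transmission, for example, cannot be given nontrivial doubly stochastic weights. They also exclude delays, and they state that no rate can be guaranteed for their iteration. Double stochasticity cannot simply be dropped, because on directed graphs without B-connectivity even plain averaging may oscillate forever [7]. Push-sum has been analyzed for slowly growing gaps between transmissions [8], but it needs out-degrees and a prescribed initialization.

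A protocol is *totally asynchronous* if it needs no bound on delays or on the gaps between transmissions. It is *self-stabilizing* if it converges from every state of the agents and the channels. The classical results with these properties rest on contraction in a weighted maximum norm [9]–[11], which rules out multiple solutions. A second approach obtains agreement on directed networks from a cost that improves along every link [12]–[15]. There the initial information must be correct, since an agent treats whatever it is told as valid. Finally, agents that have identifiers and know $m$ can impose a cyclic order with a counter, but then one silent agent stops all the others.

**Contribution:** We give an algorithm in which each agent stores and sends an estimate in $\Re^q$ and one real *score*. An update is one midpoint followed by one local step.

1. The algorithm is totally asynchronous and self-stabilizing on directed networks, for linear equations and for arbitrary nonexpansive maps (Theorem 1). With arbitrarily slowly growing memory, it converges in norm in every Hilbert space.
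2. For linear equations it has a geometric rate per round that is uniform over all schedules. The number of rounds needed is polynomial in $m$ and the condition number if agents keep the latest message of each neighbor. Without that memory, it is polynomial in the condition number and the length of the rounds (Theorem 2).
3. The same cannot be achieved by sending only locally feasible estimates, or by a linear protocol with convergent states. Moreover, no protocol of this kind can compute least-squares or minimum-norm solutions (Theorem 3).

Several ingredients come from other settings. Step lengths are used to measure progress toward an unknown solution in [16]. Our rule for combining scores is a form of the quadratic averaging in [17], and the midpoint with a farthest point appears in the consensus algorithm of [18]. The principle that little improvement along a path forces nearby estimates is used in [12], [13], and quantitatively in [15]. The new points are that the scores never have to be correct, and that a threshold on them limits the total effect of all outdated messages (Lemma 3).

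Section II collects preliminaries and Section III describes the model. Section IV contains the algorithm and the results, and Section V gives two examples.

*Notations:* $\Re$ is the set of real numbers, and $X$ is a real Hilbert space with norm $\|\cdot\|$. Unless stated otherwise, $X=\Re^q$. We write $Fix(T)$ for the set of fixed points of $T$, and $\operatorname{dist}$ for the distance between points or sets.

## II. Preliminaries

**Definition 1** [19]: A map $T:X\to X$ is *firmly nonexpansive* if, for all $x,y\in X$,
$$\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2 .$$
Its *residual* is $r(x)=\|x-Tx\|$.

The following facts are standard consequences of the definition.

**Lemma 1** [19]: Let $T$ be firmly nonexpansive. Then $Fix(T)$ is closed and convex, $r$ is 1-Lipschitz, $r(Tx)\le r(x)$, and
$$\|Tx-z\|^2\le\|x-z\|^2-r(x)^2\qquad\text{for all } z\in Fix(T).$$

**Remark 1:** Projections onto closed convex sets are firmly nonexpansive. So is the Krasnoselskii map $\frac12(I+H)$ of any nonexpansive $H$, and it has the same fixed points as $H$.

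## III. Problem Formulation

There are $m\ge2$ agents. Agent $i$ knows a firmly nonexpansive map $T_i$ with residual $r_i$. For the equation $A_ix=b_i$, one may take the projection onto its solution set, or
$$T_ix=x-\theta_iA_i^T(A_ix-b_i),\qquad \theta_i>0,\quad \theta_i\|A_i\|^2\le1 .$$
An agent with no equation has $T_i=I$.

**Assumption 1:** The set $\mathcal S=\bigcap_iFix(T_i)$ is nonempty.

At time $n$, agent $i$ holds a *record* $p_i(n)=(x_i(n),s_i(n))\in X\times\Re$, which consists of an estimate and a score. The *initial records* $p_i(n)$, $-d\le n\le0$, are arbitrary, where $d$ is any nonnegative integer. Those with $n<0$ represent messages already in the channels.

At each time $n\ge0$, an agent is either idle or active. An idle agent keeps its record. An active agent $i$ *reads* $p_i(n)$ together with any collection of records $p_j(\tau)$ with $\tau\le n$, and it computes $p_i(n+1)$ from them. A *schedule* specifies who is active and what is read. It may be random or chosen by an adversary. The agents do not know $n$, $\tau$, or $j$.

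A link $(j,i)$ is *recurrent* if $i$ reads records $p_j(\tau)$ with arbitrarily large $\tau$.

**Assumption 2:** The recurrent links form a strongly connected directed graph.

**Remark 2:** The hypotheses of [1] imply Assumption 2 almost surely. Here nothing is assumed about weights, balance, or delays.

**Problem 1:** Find an update rule, depending only on $T_i$, such that under Assumptions 1 and 2 all estimates converge to one point of $\mathcal S$ from any initial records.

Since a schedule may be silent for arbitrarily long periods, rates must be measured by the communication that takes place.

**Definition 2:** A *chain* is a sequence of records in which each term is either read to produce the next one, or is carried into the next one by an idle step. An interval $[a,a']$ with $0\le a<a'$ is a *round* if

*i)* for all $i,j$ there is a chain from $p_j(a)$ to $p_i(a')$, and

*ii)* no record $p_j(\tau)$ with $\tau<a$ is read at time $a'$ or later.

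An *epoch* is the union of four consecutive rounds.

**Remark 3:** If Assumption 2 holds and each record is read finitely often, then time splits into infinitely many rounds. If there are no delays and the links used in every $B$ consecutive steps form a strongly connected graph, then every interval of length $(m-1)B$ is a round.

**Definition 3:** A schedule is *buffered* if, once agent $i$ has read $p_j(\tau)$, each later update of $i$ reads some $p_j(\tau')$ with $\tau'\ge\tau$.

Buffered schedules arise when agents keep the latest record of each neighbor, as in [10]. Condition *ii)* then asks that every buffer be refreshed in each round.

**Definition 4:** The *condition number* $\kappa\in[1,\infty]$ is the least constant such that
$$\operatorname{dist}(x,\mathcal S)\le\kappa\max_ir_i(x)\qquad\text{for all }x .$$
We write $\bar\kappa$ for the largest condition number of a nonempty subfamily of $T_1,\dots,T_m$.

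**Remark 4:** Both constants are finite for every consistent linear system, because they compare seminorms with the same kernel. When the $T_i$ are projections and $A\ne0$, we have $\kappa\le(\sum_i\|A_i\|^2)^{1/2}/\sigma^+_{\min}(A)$, where $\sigma^+_{\min}$ is the least nonzero singular value. Both constants are also finite for projections onto polyhedra [20]. Regularity of all subfamilies was used for random products in [21].

## IV. Main Results

An active agent $i$ applies the following rule to the records it reads.

*Step 1.* Let the *leader* $(x,s)$ be a record with the largest score. The agent's own record wins ties.

*Step 2.* Among the records $(y,u)$ that satisfy
$$\|x-y\|^2\ge4(s-u),\tag{1}$$
let the *partner* be one for which $\|x-y\|$ is largest. The leader itself satisfies (1), so a partner exists.

*Step 3.* With $w=\frac12(x+y)$, set
$$x_i(n+1)=T_iw,\qquad s_i(n+1)=\frac{s+u}{2}+\frac{\|x-y\|^2}{4}+\|w-T_iw\|^2 .\tag{2}$$

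Other ties are broken by any fixed rule. Thus the algorithm uses row-stochastic weights in $\{0,\frac12,1\}$, selected by the scores.

**Theorem 1:** Let Assumption 1 hold, and let the initial records be arbitrary.

*i)* If $X=\Re^q$, then under every schedule each sequence $p_i(n)$ generated by (2) converges. If Assumption 2 also holds, all $x_i(n)$ converge to the same point $x^*\in\mathcal S$.

*ii)* The same conclusions hold, in norm, in every Hilbert space, provided that each agent saves its record at an infinite set of times, however sparse, and reads the saved records in all later updates.

**Remark 5:** In infinite dimensions, the plain Krasnoselskii iteration can fail to converge in norm [22]. So can products of three linear projections taken in arbitrary order [23].

The proof uses two lemmas. For $z\in X$ and a record $p=(x,s)$, define
$$V_z(p)=\|x-z\|^2+s .$$

**Lemma 2:** Let $(x^+,s^+)$ be the output of (2), and let $\delta=\|x-y\|$. Then

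*a)* $s^+\ge s+\delta^2/8+r_i(w)^2$;

*b)* $V_z(x^+,s^+)\le\max\{V_z(x,s),V_z(y,u)\}$ for all $z\in\mathcal S$;

*c)* $\|x^+-v\|\le5\sqrt{s^+-t}$ for every record $(v,t)$ that was read;

*d)* $r_i(x^+)^2\le s^+-s$.

Moreover, if a chain from $(v,t)$ to $(v',t')$ has at most $\ell$ non-idle steps, then $t'\ge t$ and
$$\|v'-v\|\le5\sqrt{\ell\,(t'-t)} .\tag{3}$$

*Proof:* See Appendix A.

Inequality (3) does not prevent an estimate from traveling far in many small steps, for instance by following a trail of old messages. The next lemma excludes this, whatever the number of steps and the delays.

**Lemma 3:** Let $J$ be a set of agents, and let $\sigma\in\Re$, $g\ge0$, and $N\le\infty$. For $i\in J$, let $t_i\in[0,N]$ be an integer. Call $p_i(n)$ *new* if $i\in J$ and $t_i\le n\le N$. Suppose that

*(H1)* every new record has its score in $[\sigma,\sigma+g]$;

*(H2)* every record read by an agent $i\in J$ at a time in $[t_i,N)$ is new or has score at most $\sigma$.

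For $i\in J$, let $K_i\subseteq Fix(T_i)$ be a nonempty convex set with $\operatorname{dist}(x_i(t_i),K_i)\le\eta$. Put
$$\Delta=\eta+7m\sqrt g ,$$
and suppose that any two of the sets $K_i$ are equal or at distance greater than $2\Delta$.

Then the estimate in every new record of agent $i$ lies within $\Delta$ of $K_i$. Moreover, if $i\in J$ reads a new record of $j$ at a time in $[t_i,N)$, then $K_i=K_j$.

*Proof:* See Appendix B.

*Proof of Theorem 1:*

Fix $z\in\mathcal S$, and let $\bar V$ be the maximum of $V_z$ over the initial records. By Lemma 2b, $V_z\le\bar V$ on all records. By Lemma 2a, $s_i(n)$ is nondecreasing for $n\ge0$. Hence $s_i(n)$ has a finite limit $s_i^\infty$, and $\|x_i(n)-z\|^2\le\bar V-s_i(0)$.

We first show that $x_i(n)$ converges in case *i)*. If $s_i(n)$ reaches $s_i^\infty$ at a finite time, then $x_i(n)$ is constant from that time on, by Lemma 2c. Otherwise put $s^*=s_i^\infty$, and let $J$ be the set of agents whose scores tend to $s^*$ without reaching it.

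Every record read by an agent of $J$ has score below $s^*$, by Lemma 2a. An agent outside $J$ either has limit score below $s^*$, or has score at least $s^*$ from some time on. There are also only finitely many initial records. Hence there is $\sigma_0<s^*$ such that each record read by an agent of $J$ either has score at most $\sigma_0$, or is $p_j(\tau)$ for some $j\in J$ and $\tau\ge0$.

For $\sigma\in(\sigma_0,s^*)$ and $j\in J$, let $t_j$ be the first $n\ge0$ with $s_j(n)\ge\sigma$. Then (H1) and (H2) hold with $g=s^*-\sigma$ and $N=\infty$. As $\sigma\uparrow s^*$, we have $t_j\to\infty$, and Lemma 2d gives
$$r_j(x_j(t_j))^2\le s_j(t_j)-s_j(t_j-1)\to0 .$$
By compactness, there is a sequence $\sigma\uparrow s^*$ along which $x_j(t_j)\to z_j\in Fix(T_j)$ for all $j\in J$.

Take $K_j=\{z_j\}$ and $\eta=\max_{j\in J}\|x_j(t_j)-z_j\|$. Then $\Delta\to0$ along this sequence, so the separation hypothesis of Lemma 3 eventually holds. The lemma gives $\sup_{n\ge t_j}\|x_j(n)-z_j\|\le\Delta$. Therefore $x_j(n)\to z_j$ for every $j\in J$, and in particular for $j=i$.

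In case *ii)*, let $\tau$ be a time at which agent $i$ saves its record. Lemma 2c gives
$$\|x_i(n)-x_i(\tau)\|\le5\sqrt{s_i^\infty-s_i(\tau)}\qquad\text{for all }n\ge\tau .$$
Since $\tau$ can be arbitrarily large, $x_i(n)$ is a Cauchy sequence.

In both cases, write $x_i^\infty$ for the limit, and let Assumption 2 hold. For a recurrent link $(j,i)$, Lemma 2a and 2c give
$$s_i^\infty\ge s_j^\infty,\qquad\|x_i^\infty-x_j^\infty\|\le5\sqrt{s_i^\infty-s_j^\infty}.$$
Strong connectivity makes all limit scores equal, and hence all limit estimates equal. Each agent is active infinitely often, so the common limit lies in $\mathcal S$ by Lemma 2d. ∎

We turn to the rate. Define
$$F_0=\inf_{z\in\mathcal S}\ \max_{p\text{ initial}}V_z(p)-\max_is_i(0).$$
If the initial scores are equal and $d=0$, then $F_0=\min_{z\in\mathcal S}\max_i\|x_i(0)-z\|^2$.

**Theorem 2:** Let $X=\Re^q$, and let Assumptions 1 and 2 hold. Consider any $k+1$ non-overlapping epochs, listed in order of time, with lengths $L_1,\dots,L_{k+1}$. From the end of the last one onward, every agent satisfies
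$$\|x_i(n)-x^*\|^2\le4F_0\prod_{l=1}^k\Big(1+\frac1{C_l}\Big)^{-1}.\tag{4}$$
Here $C_l$ may be any of the following:

*a)* $169\,\kappa^2L_l$;

*b)* $4m^2(2\bar\kappa+3)^{2m}$;

*c)* $452\,m^3(\kappa^2+m)$ if the schedule is buffered, or $64\,m\kappa^2$ if in addition the solution is unique.

*Proof:* See Appendix C.

**Remark 6:** Bounds *b)* and *c)* involve neither the lengths of the epochs nor the delays. Thus every consistent linear system is solved at a geometric rate per epoch, uniformly over all schedules. With rounds of length $L$, bound *a)* gives error $\varepsilon\sqrt{F_0}$ after $O(\kappa^2L^2\log(1/\varepsilon))$ steps. On a B-connected directed network this is $O(\kappa^2m^2B^2\log(1/\varepsilon))$.

**Corollary 1:** Let $X=\Re^q$, let Assumption 1 hold, and fix the initial records. If a random schedule satisfies Assumption 2 almost surely, then all estimates converge almost surely and in mean square to a common random point $x^*\in\mathcal S$.

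Suppose also that the schedule is stationary, ergodic, and undelayed. Choose $L$ so that $[0,L]$ is a round with probability at least $7/8$. Then, almost surely,
$$\limsup_{n\to\infty}\frac1n\ln\|x_i(n)-x^*\|\le-\frac1{11000\,\kappa^2L^2}.$$

*Proof:* See Appendix D.

The last theorem shows what cannot be done, already for $q=1$. Let each agent hold either an equation $x=\beta$ or no equation. In the latter case call it *free*. A *protocol* consists of a state space and of deterministic rules for the update, the message, and the estimate, which depend only on the agent's own equation. It is *correct* if the estimates converge to a common solution for every $m\ge2$, all consistent data, all initial states, and every undelayed schedule satisfying Assumption 2.

A protocol is *linear* if agents send their states, which lie in some $\Re^\nu$, and if a free agent in state $v$ has estimate $c^Tv$ and moves to $\Phi v+\Psi v'$ on receiving the single message $v'$.

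**Theorem 3:**

*i)* No protocol in which each agent sends only its estimate, and keeps that estimate on its own equation, is correct. This holds for any amount of local memory.

*ii)* No linear protocol whose states converge under every schedule, for all consistent data, is correct.

*iii)* No correct protocol always reaches the minimum-norm solution, and none always reaches the least-squares solution of inconsistent data.

*Proof:* See Appendix E.

**Remark 7:** Algorithm (2) is correct, its states converge under every schedule, and with projections its updated estimates are locally feasible. By *i)* and *ii)*, these properties require both a message beyond the estimate and a nonlinear rule. Part *iii)* explains the consistency assumption here and in [1].

**Remark 8:** One property of [1] is lost: when the solution is not unique, $x^*$ may depend on the schedule. Also, the analysis assumes exact arithmetic, and scores are compared on the scale of the squared error. We do not claim that the dependence on $m$ or $L$ in Theorem 2 is optimal.

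## V. Examples

*Example 1:* Let $q=1$ and $m\ge3$. Agent $m$ holds $x=0$ and starts at $0$. All other agents are free and start at $1$. At every step, each agent $i<m$ hears agent $i+1$, and each agent $i>1$ hears agent $1$.

Under the equal-weight algorithm of [2], $x_1(n)$ is the probability that the associated random walk from $1$ has not reached $m$ within $n$ steps. An excursion from $1$ reaches $m$ with probability $2^{-(m-2)}$. Hence $x_1(n)\ge1-n2^{-(m-2)}$, and halving the error takes at least $2^{m-3}$ steps.

With projections we have $\kappa=1$, and every interval of length $m-1$ is a round. By Theorem 2a, algorithm (2) with zero initial scores reaches error $\varepsilon$ in $O(m^2\log(1/\varepsilon))$ steps.

*Example 2:* Three free agents start with records $(0,0)$, $(1,0)$, and $(1,0)$. The links $2\to3$, $1\to2$, $3\to1$ are used in turn, each many times in a row. If the numbers of repetitions grow fast enough, plain averaging oscillates forever (Appendix E).

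Under (2), the first phase changes nothing. In the second, agent 2 moves to $(\frac12,\frac14)$ and then ignores the repeated message, which violates (1). In the third, agent 1 does the same. In the fourth, agent 3 adopts $(\frac12,\frac14)$, and all agents agree.

## VI. Conclusion

One scalar per message makes it possible to solve linear equations and common fixed point problems over directed networks from arbitrary initial states. No doubly stochastic weights, B-connectivity, bound on delays, or distributional assumption is needed. For linear equations, the rate per round is geometric under every schedule. We leave open whether a polynomial number of rounds, independent of their lengths, can be achieved when each agent stores only a fixed number of vectors.

## Appendix A

*Proof of Lemma 2:* Write $\rho=r_i(w)$. By (1), $\frac12(s+u)\ge s-\delta^2/8$, which gives *a)*. Part *d)* follows from *a)* and $r_i(T_iw)\le\rho$.

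For $z\in\mathcal S$, Lemma 1 and the parallelogram law give
$$\|x^+-z\|^2\le\tfrac12\|x-z\|^2+\tfrac12\|y-z\|^2-\tfrac14\delta^2-\rho^2 .$$
Adding $s^+$ gives $V_z(x^+,s^+)\le\frac12V_z(x,s)+\frac12V_z(y,u)$, which proves *b)*.

For *c)*, note that $\|x^+-v\|\le\|v-x\|+\delta/2+\rho$ and $t\le s$. If $(v,t)$ satisfies (1), then $\|v-x\|\le\delta$, and the Cauchy–Schwarz inequality gives
$$\|x^+-v\|\le\tfrac32\delta+\rho\le\sqrt{19}\,\sqrt{\delta^2/8+\rho^2}.$$
Otherwise $\|v-x\|<2\sqrt{s-t}$, and
$$\|x^+-v\|\le\sqrt7\,\sqrt{(s-t)+\delta^2/8+\rho^2}.$$
In both cases *c)* follows from *a)*.

Finally, scores do not decrease along a chain, by *a)*. Summing *c)* over its non-idle steps and applying the Cauchy–Schwarz inequality gives (3). ∎

## Appendix B

*Proof of Lemma 3:* Consider an update of an agent $i\in J$ at a time $n\in[t_i,N)$. Its leader is either $p_i(n)$ or a record with score greater than $s_i(n)\ge\sigma$. By (H2), the leader is new. Call the update *stale* if its partner is not new.

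For a stale update, put $\alpha=s_i(n)-\sigma\ge0$ and $\alpha^+=s_i(n+1)-\sigma$. The partner has score at most $\sigma$, so (1) gives $\alpha\le\delta^2/4$. Lemma 2a gives $\alpha^+\ge\alpha+\delta^2/8$. Since $\sqrt{\alpha+\delta^2/8}-\sqrt\alpha$ is nonincreasing in $\alpha$,
$$\sqrt{\alpha^+}-\sqrt\alpha\ge\Big(\sqrt{3/8}-\tfrac12\Big)\delta\ge\frac\delta9 .$$
The quantity $\sqrt{s_i(n)-\sigma}$ is nondecreasing and stays in $[0,\sqrt g]$. Hence the sum of $\delta$ over all stale updates of agent $i$ is at most $9\sqrt g$. Let $e(n)$ be the sum of $\delta/2$ over the stale updates of all agents of $J$ before time $n$. Then
$$e(n)\le\tfrac92m\sqrt g .$$

We prove by induction on $n$ that every new record satisfies
$$\operatorname{dist}(x_i(n),K_i)\le\eta+e(n).\tag{5}$$
This holds when $n=t_i$, and idle steps preserve it. Suppose it holds up to time $n$, and let $i\in J$ be active at time $n\in[t_i,N)$.

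Suppose that $i$ reads a new record $(v,t)$ of agent $j$. Applying Lemma 2c to $(v,t)$ and to $p_i(n)$, and using (H1), gives $\|v-x_i(n)\|\le10\sqrt g$. Since $m\ge2$,
$$\operatorname{dist}(K_i,K_j)\le2\eta+9m\sqrt g+10\sqrt g\le2\Delta .$$
Therefore $K_j=K_i$, and $v$ lies within $\eta+e(n)$ of $K_i$.

This applies to the leader. If the update is not stale, it also applies to the partner, so $\operatorname{dist}(w,K_i)\le\eta+e(n)$ by convexity. If the update is stale, then $\|w-x\|=\delta/2$ gives $\operatorname{dist}(w,K_i)\le\eta+e(n+1)$. Finally, $T_i$ does not increase the distance to $K_i\subseteq Fix(T_i)$. This proves (5) at time $n+1$, and both assertions follow. ∎

## Appendix C

*Proof of Theorem 2:* For $n\ge0$, define $\bar s(n)=\max_is_i(n)$ and
$$F(n)=\inf_{z\in\mathcal S}\ \sup_{n'\ge n}\ \max_iV_z(p_i(n'))-\bar s(n).$$
Then $F$ is nonnegative and nonincreasing, and $F(0)\le F_0$ by Lemma 2b.

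Fix an epoch whose rounds have endpoints $a_0<a_1<\dots<a_4$. Put $L=a_4-a_0$ and $g=\bar s(a_4)-\bar s(a_0)$. From the definition of $F$,
$$F(a_4)\le F(a_0)-g .\tag{6}$$
Let $C$ be one of the constants in the theorem. We may assume that $C$ is finite.

*Claim:* There are a point $z\in\mathcal S$ and a round of this epoch such that all estimates held during that round lie within $\sqrt{Cg}$ of $z$.

We first deduce (4). By the claim, $V_z\le Cg+\bar s(a_4)$ on all records of that round. Condition *ii)* of Definition 2 and Lemma 2b extend this bound, by induction on time, to all later records. Hence $F(a_4)\le Cg$, and (6) gives
$$(1+1/C)\,F(a_4)\le F(a_0).$$
Let $n_k$ be the end of the $k$th epoch. It follows that $F(n_k)\le F_0\prod_{l\le k}(1+1/C_l)^{-1}$.

From the end of the next epoch onward, all agents have scores at least $\bar s(n_k)$. So for every $\epsilon>0$ there is $z\in\mathcal S$ such that $\|x_i(n)-z\|^2\le F(n_k)+\epsilon$ for all $i$ and all such $n$. The limit $x^*$ satisfies the same bound, and the triangle inequality gives (4).

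The proof of the claim uses three facts.

*(F1) All records with time index in $[a_1,a_4]$ have scores in $[\bar s(a_0),\bar s(a_0)+g]$.* This holds because $[a_0,a_1]$ is a round and scores do not decrease along chains.

*(F2) For every $j$ and every $n\in[a_1,a_4]$, we have $r_j(x_j(n))\le6\sqrt g$.* By Lemma 2d and (F1), the output of an update at a time in $[a_1,a_4)$ has residual at most $\sqrt g$. The only other estimate to consider is $x_j(a_1)$. Agent $j$ is active during $[a_1,a_2)$, and by Lemma 2c its first such update moves its estimate by at most $5\sqrt g$.

*(F3) Let $J$ be the set of all agents, $\sigma=\bar s(a_2)$, and $N=a_4$. Let $t_i$ be the first $n\ge a_2$ with $s_i(n)\ge\sigma$. Then (H1) and (H2) hold. If sets $K_i$ satisfy the remaining hypotheses of Lemma 3, then they are all equal, and all estimates held during $[a_3,a_4]$ lie within $\Delta$ of this common set.*

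Indeed, (H1) is immediate. Records with negative time index are not read from $a_1$ on, and $s_j(\tau)\le\sigma$ for $0\le\tau<t_j$, so (H2) holds. Since $[a_2,a_3]$ is a round, $t_i\le a_3$. Thus the round $[a_3,a_4]$ joins any two agents by a chain of new records, and Lemma 3 gives the conclusion.

*Case a).* Every record of the round $[a_1,a_2]$ is joined to $p_1(a_3)$ by a chain with at most $L$ steps. By (3) and (F1), its estimate lies within $5\sqrt{Lg}$ of $x_1(a_3)$. By (F2) and $L\ge4$,
$$r_j(x_1(a_3))\le5\sqrt{Lg}+6\sqrt g\le8\sqrt{Lg}\qquad\text{for all }j .$$
Let $z$ be the projection of $x_1(a_3)$ onto $\mathcal S$. All estimates of the round $[a_1,a_2]$ lie within $(8\kappa+5)\sqrt{Lg}\le13\kappa\sqrt{Lg}$ of $z$.

*Case b).* We maintain a partition of the agents into groups $G$, points $z_G\in\bigcap_{i\in G}Fix(T_i)$, and a number $\eta$ such that $\|x_i(t_i)-z_G\|\le\eta$ for $i\in G$. Put $\Delta=\eta+7m\sqrt g$. By (F2), we can start with singletons and $\eta=6\bar\kappa\sqrt g$. Then $\Delta\le2m(2\bar\kappa+3)\sqrt g$.

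Suppose that two groups satisfy $\|z_G-z_{G'}\|\le2\Delta$. Then $r_i(z_G)\le2\Delta$ for all $i\in G\cup G'$. So these agents have a common fixed point within $2\bar\kappa\Delta$ of $z_G$, and hence within $(2\bar\kappa+2)\Delta$ of $z_{G'}$. Merge the two groups, assign them this point, and increase $\eta$ by $(2\bar\kappa+2)\Delta$. This multiplies $\Delta$ by $2\bar\kappa+3$.

After at most $m-1$ mergers, the points of distinct groups are more than $2\Delta$ apart, and $\Delta\le2m(2\bar\kappa+3)^m\sqrt g$. Apply (F3) with $K_i=\{z_G\}$ for $i\in G$. It shows that there is only one group. Its point lies in $\mathcal S$ and satisfies the claim.

*Case c).* Fix agents $j,i$ and a time $n\in[a_2,a_4]$. Take a chain from $p_j(a_1)$ to $p_i(a_2)$. Whenever it leaves an agent and later returns, replace that part by the agent's own successive records. The chain then passes through distinct agents $j=i_0,\dots,i_h=i$, with $h\le m-1$. Agent $i_l$ reads $p_{i_{l-1}}(\tau_l)$ at a time $\mu_l$, where
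$$a_1\le\tau_1\le\mu_1<\tau_2\le\dots\le\mu_h<a_2 .$$

Any record $p_{i_l}(t)$ with $t>\mu_l$ is the output of an update at a time in $[\mu_l,t)$, followed by idle steps. Since the schedule is buffered, that update read some $p_{i_{l-1}}(t')$ with $t'\ge\tau_l$. Going backward from $p_i(n)$, we obtain a chain with only $h$ non-idle steps. It starts at a record of $j$ with time index in $[a_1,a_4]$. By (3), (F1), and (F2),
$$r_j(x_i(n))\le5\sqrt{(m-1)g}+6\sqrt g\le8\sqrt{mg}.$$
So all estimates held during $[a_2,a_4]$ lie within $\eta=8\kappa\sqrt{mg}$ of $\mathcal S$. This proves the claim when the solution is unique.

In general, let $z_i$ be the projection of $x_i(t_i)$ onto $\mathcal S$, and put $\Delta=\eta+7m\sqrt g$. Suppose that $\|z_i-z_j\|>2(m-1)\Delta$ for some $i,j$. Project $z_1,\dots,z_m$ onto the line through $z_i$ and $z_j$. Two consecutive projections are then more than $2\Delta$ apart. This splits the agents into two groups whose points have convex hulls, contained in $\mathcal S$, at distance greater than $2\Delta$. That contradicts (F3).

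Hence the convex hull of all the $z_i$ has diameter at most $2(m-1)\Delta$. Apply (F3) with every $K_i$ equal to this hull. All estimates of the round $[a_3,a_4]$ lie within $2m\Delta$ of $z_1$, and
$$(2m\Delta)^2=4m^2(8\kappa\sqrt m+7m)^2g\le452\,m^3(\kappa^2+m)\,g .\qquad∎$$

## Appendix D

*Proof of Corollary 1:* Almost sure convergence follows from Theorem 1. The bound $\|x_i(n)-z\|^2\le\bar V-s_i(0)$ in its proof is deterministic, so dominated convergence gives convergence in mean square.

For the second part, a suitable $L$ exists by Assumption 2. By stationarity and a union bound, $[t,t+4L]$ is an epoch with probability at least $1/2$. By the ergodic theorem, almost surely at least $(\frac12-o(1))n$ times $t\le n-4L$ have this property. Greedy selection gives at least $(1-o(1))n/(8L)$ non-overlapping epochs of length $4L$ in $[0,n]$. For each of them, Theorem 2a gives
$$\ln(1+1/C_l)\ge\frac1{C_l+1}\ge\frac1{677\,\kappa^2L}.$$
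The result follows from (4), since $2\cdot8\cdot677<11000$. ∎

## Appendix E

*Proof of Theorem 3:* We use only schedules in which, at each time, one agent is active and receives one undelayed message.

Parts *i)* and *ii)* rest on a rotation schedule of the kind used in [7], [10]. Suppose that each state of a free agent has a real *value* with the following *copying property*: if the agent repeatedly hears an idle free agent, its value tends to the value of that agent.

Take three free agents, with the values of agents 1 and 2 within $\frac18$ of $0$ and $1$, respectively. Use the links $2\to3$, $1\to2$, $3\to1$ in cyclically repeated phases. Continue phase $k$ until the receiver's value is within $2^{-k}/8$ of the sender's, using at least one transmission. For $k\ge3$, the sender in phase $k$ was the receiver in phase $k-2$. So the receiver ends within $\frac14$ of $1$ for odd $k$, and within $\frac14$ of $0$ for even $k$. Each agent receives in every third phase. Thus Assumption 2 holds, but no value converges.

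*i)* Consider a correct protocol of this type, and take the estimate as the value. Let a free agent, in any state, exchange messages with an agent that holds $x=\beta$. It receives only the message $\beta$, and by correctness its estimate tends to $\beta$. This gives the copying property, as well as states with values near $0$ and $1$. The rotation schedule contradicts correctness.

*ii)* Consider a correct linear protocol whose states converge under every schedule. After hearing $v'$ a total of $k$ times, a free agent that started at $v$ is in state $\Phi^kv+\sum_{l<k}\Phi^l\Psi v'$. Hence the limits
$$\Pi=\lim_{k\to\infty}\Phi^k,\qquad Q=\sum_{l\ge0}\Phi^l\Psi$$
exist. They satisfy $\Pi\Phi=\Pi$, $\Pi\Psi=0$, and $\Pi Q=0$. A free agent that starts in $\ker\Pi$ therefore stays there, and its state tends to $Qv'$ when it repeatedly hears $v'$.

Form a directed ring of one agent holding $x=1$, followed by $\nu+1$ free agents that start at $0$. Use the links cyclically, and let $v_0,\dots,v_{\nu+1}$ be the limit states. For $j\ge1$, we have $v_j\in\ker\Pi$ and $v_j=\Phi v_j+\Psi v_{j-1}$. Iterating this identity gives $v_j=Qv_{j-1}$. By correctness, $c^TQ^jv_0=1$ for $1\le j\le\nu+1$. If $\chi$ is the characteristic polynomial of $Q$, the Cayley–Hamilton theorem gives
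$$\chi(1)=c^T\chi(Q)Qv_0=0 .$$

So there is a real vector $f\ne0$ with $f^TQ=f^T$. On $\ker\Pi$, the value $f^Tv$ has the copying property. The states $0$ and $Qf/\|f\|^2$ lie in $\ker\Pi$ and have values $0$ and $1$. The rotation schedule, started in $\ker\Pi$, contradicts convergence of the states.

*iii)* Let agents 3 and 4 hold $x=1$. For the minimum-norm problem, let agents 1 and 2 be free. For the least-squares problem, let them hold $x=0$. The required limit is $1$ in the first case and $\frac12$ in the second. In both cases, the network formed by agents 1 and 2 alone must converge to $0$ from every state.

Alternate between using every link once, and letting only agents 1 and 2 exchange messages until the estimate of agent 1 is below $\frac14$. Every phase is finite, so Assumption 2 holds. Yet agent 1 does not converge to the required limit. ∎
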